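\documentclass{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title{Convergence rates for low bending and low distortion embeddings\\ without smoothness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder can be trained to map a data manifold into latent space with little distortion and little bending by penalizing first and second difference quotients over pairs of points at distance at most $\eps$. This nonlocal loss is known to be consistent with a local energy on smooth maps. A regularized version is known to converge variationally on classes of networks whose weights obey $\eps$-dependent bounds. In this article the two energies are compared quantitatively on all square integrable maps of a closed Riemannian manifold. For regularized distortion penalties the optimal values differ by $\mathcal O(\eps^2)$, and this order is sharp in every dimension. For the original penalty, which blows up under compression, we prove $\Gamma$-convergence and compactness for every latent dimension $l\geq3$. The optimal values then differ by $\mathcal O(\eps)$ if $l\geq4$ and by $\mathcal O(\eps^{1/2})$ if $l=3$. For surfaces and $l\geq4$ all minimizers of the limit energy are smooth immersions, and the sharp order is again two. No smoothness, uniqueness or stability of minimizers is assumed.
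\end{abstract}

\section{Introduction}
The encoder of an autoencoder maps an $m$-dimensional data manifold $M$ into a latent space $\R^l$. Interpolation in latent space is easiest if this map $\phi$ is nearly isometric and nearly flat. In \cite{BRRW21} Braunsmann, Rajkovi\'c, Rumpf and Wirth introduced a loss $\E^\eps$ which promotes both properties and uses only distances and midpoints of points at most $\eps$ apart. Its distortion penalty is $\gamma_0(z)=|z|^2+|z|^{-2}-2$. Their main theorem relates $\E^\eps$ to a local energy $\E$ through the consistency estimate $\E^\eps(\phi)=\E(\phi)+\mathcal O(\eps\|\phi\|_{C^3})$. Since a small loss does not bound the $C^3$ norm, this estimate does not tell whether minimizing $\E^\eps$ approximately minimizes $\E$.

The strongest result on this question that we know is due to the same authors \cite{BRRW24}. They replace $\gamma_0$ by a smooth penalty, restrict $\E^\eps$ to smooth networks with bounds on the weights that are coupled to $\eps$, and prove Mosco convergence. Their theorem allows for boundaries and general sampling densities. It is qualitative, and it covers neither the unrestricted functional nor the penalty $\gamma_0$.

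More is known for convex energies. Nonlocal approximations of Sobolev norms go back to \cite{BBM01}, their $\Gamma$-convergence is shown in \cite{Po04}, and a nonlocal Hessian is analyzed in \cite{LPSS15}. In \cite{CNP20} a second order expansion is derived for convex first order energies. In \cite{BIK14} Laplace eigenvalues are approximated with a rate by comparing quadratic forms in both directions, using the geodesic flow and a smoothing operator. We follow this general scheme. Recently, optimal rates for linear nonlocal problems were obtained in \cite{HST26}, using an Aubin--Nitsche argument that needs regularity only for the local dual problem. A duality argument of this kind also enters our Lemma~\ref{lem:smooth}. The energy $\E$, however, is nonconvex and its minimizers may be degenerate, so no stability estimate is available.

\paragraph{Our contribution.}
For closed manifolds we show that every map can be modified slightly so that its local energy is almost bounded by its former nonlocal energy, and conversely (Theorem~\ref{thm:main}). This leads to
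\[
\Big|\inf_{L^2}\E^\eps-\min_{H^2}\E\Big|\leq C\eps^\beta .
\]
\begin{itemize}
\item For every nonnegative penalty with Lipschitz gradient, including that of \cite{BRRW24}, we obtain $\beta=2$ for all $m$ and $l$. Round spheres show that this is \emph{sharp} for every $m$.
\item For the \emph{singular penalty} $\gamma_0$ and all $m$ we obtain $\beta=1$ if $l\geq4$ and $\beta=\frac12$ if $l=3$. This includes every latent dimension in which a closed manifold with $m\geq2$ can be embedded.
\item For $\gamma_0$, $m=2$ and $l\geq4$ we prove that all minimizers of $\E$ are \emph{smooth immersions}, and we obtain the sharp exponent $\beta=2$.
\item In all these cases \emph{$\Gamma$-convergence and compactness} hold without any restriction on the encoder. For the penalties of \cite{BRRW21,BRRW24} the $\Gamma$-convergence extends to Lipschitz boundaries and general sampling densities.
\end{itemize}
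We do not know the optimal exponent for $\gamma_0$ when $m\geq3$ or $l=3$. We prove no rate in the presence of a boundary, and we do not treat the error due to finite sampling.

Section~\ref{sec:loss} rewrites the loss in terms of the geodesic flow. Section~\ref{sec:rate} proves the comparison theorem and its consequences. Section~\ref{sec:sharp} treats surfaces and the example of the sphere.

\section{The loss functional along the geodesic flow}\label{sec:loss}
Let $(M,g)$ be a smooth, compact, connected $m$-dimensional Riemannian manifold without boundary, and let $\lambda>0$. Throughout, $0<\eps\leq\eps_0$, where $\eps_0\leq1$ is sufficiently small and in particular below the injectivity radius. The number $\eps_0$ and all constants depend only on $M$, $l$, $\lambda$ and the penalty $\gamma$.

\paragraph{The nonlocal and the local loss.}
Write $d_M$ for the distance, $B_r(x)$ for geodesic balls and $\av_M(x,y)$ for the geodesic midpoint. For $\phi\in L^2(M,\R^l)$ the loss of \cite{BRRW21} is
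\begin{equation}\label{eq:loss}
\E^\eps(\phi)=\fint_M\fint_{B_\eps(x)}\gamma\Big(\frac{\phi(y)-\phi(x)}{d_M(x,y)}\Big)+\lambda\Big|4\,\frac{\phi(x)+\phi(y)-2\phi(\av_M(x,y))}{d_M(x,y)^2}\Big|^2\dd V_g(y)\dd V_g(x).
\end{equation}
With $S_xM$ the unit sphere in $T_xM$, its local counterpart is
\begin{equation}\label{eq:local}
\E(\phi)=\E^0(\phi)=\fint_M\fint_{S_xM}\gamma(\mathrm D\phi(x)v)+\lambda|\mathrm D^2\phi(x)(v,v)|^2\dd v\dd V_g(x)
\end{equation}
for $\phi\in H^2$, and $\E=\infty$ on $L^2\setminus H^2$. This directional form is the one that arises in the consistency proof of \cite{BRRW21}. Note that the spherical mean of $|\mathrm D^2\phi(v,v)|^2$ equals $(2\|\mathrm{Hess}\,\phi\|_F^2+|\Delta\phi|^2)/(m(m+2))$, which differs from the expression $\frac12\|\mathrm{Hess}\,\phi\|_F^2$ given there.

We call $\gamma:\R^l\to[0,\infty)$ \emph{regular} if it is differentiable and $\nabla\gamma$ is Lipschitz, say with constant $L$. Then $\gamma+\frac L2|\cdot|^2$ is convex, and $\gamma\geq0$ implies $|\nabla\gamma|^2\leq2L\gamma$. Examples are the penalties of \cite{BRRW24},
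\[
\gamma_c(z)=|z|^2+\frac{(1+c^2)^2}{|z|^2+c^2}-2-c^2,\qquad c>0 .
\]
The choice $c=0$ gives the singular penalty $\gamma_0$, with $\gamma_0(0)=\infty$.

\paragraph{Reformulation on the unit tangent bundle.}
The geodesic flow $\Phi_t$ on the unit tangent bundle $SM$ preserves the normalized Liouville measure $\mu$. Hence $U_tf=f\circ\Phi_t$ is a unitary group on $L^2(\mu)$, with a skew-adjoint generator $X$. For $r>0$ put
\[
D_r=\frac{U_{r/2}-U_{-r/2}}r,\qquad Q_r=D_{r/2}^2=4\,\frac{U_{r/2}+U_{-r/2}-2}{r^2},
\]
and put $D_0=X$, $Q_0=X^2$. Let $\Omega=SM\times(0,1)$ carry the probability measure $\nu=\mu\otimes ms^{m-1}\mathrm ds$. Functions on $M$ or $SM$ are regarded as functions on $\Omega$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$. For $\rho\geq0$ define
\[
D^\rho f(\xi,s)=D_{\rho s}f(\xi),\qquad Q^\rho f(\xi,s)=Q_{\rho s}f(\xi),\qquad
\F^\rho(\phi)=\int_\Omega\gamma(D^\rho\phi)+\lambda|Q^\rho\phi|^2\dd\nu .
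\]
For a function $f$ on $M$ we have $X^kf(x,v)=\nabla^kf(x)(v,\dots,v)$. Thus $\F^0=\E$ on $H^2$, and $\|X^kf\|\leq C_k\|f\|_{H^k}$. The mean of $X^2f$ over $S_xM$ is $\Delta f(x)/m$, so that
\begin{equation}\label{eq:coercive}
\|f\|_{H^2}\leq C\|X^2f\|\qquad\text{if $f\in H^2$ has zero mean.}
\end{equation}
As in \cite[Theorem~2]{BRRW21}, Rellich's theorem and Fatou's lemma now show that $\E$ is lower semicontinuous on $L^2$, that its sublevel sets of maps with zero mean are compact in $L^2$, and that it attains its infimum.

\begin{proposition}[flow representation of $\E^\eps$]\label{prop:flow}
There is a probability density $J_\eps$ on $(\Omega,\nu)$ with $|J_\eps-1|\leq C\eps^2$ and
\[
\E^\eps(\phi)=\int_\Omega\big(\gamma(D^\eps\phi)+\lambda|Q^\eps\phi|^2\big)J_\eps\dd\nu .
\]
In particular $(1-C\eps^2)\F^\eps\leq\E^\eps\leq(1+C\eps^2)\F^\eps$.
\end{proposition}
\begin{proof}
Write $y=\exp_x(\eps sv)$. The volume density in normal coordinates is $1+\mathcal O(\eps^2)$ on $B_\eps(x)$, uniformly in $x$. So in the variables $((x,v),s)$ the measure in \eqref{eq:loss} has density $1+\mathcal O(\eps^2)$ with respect to $\nu$. The substitution $\xi=\Phi_{\eps s/2}(x,v)$ preserves $\nu$, and the base points of $\Phi_{-\eps s/2}\xi$, $\xi$ and $\Phi_{\eps s/2}\xi$ are $x$, $\av_M(x,y)$ and $y$.
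\end{proof}

Write $X=iA$ with $A$ self-adjoint, and let $\sinc t=\sin t/t$. Then $D_r=X\sinc(rA/2)$ and $Q_r=X^2\sinc^2(rA/4)$. The spectral theorem gives
\begin{equation}\label{eq:mult}
\|D^\rho f\|\leq\|D^{\rho/2}f\|\leq\|Xf\|,\qquad\|Q^\rho f\|\leq\|X^2f\|,\qquad\|D^{\rho/2}f\|^2=-\langle Q^\rho f,f\rangle ,
\end{equation}
the last identity whenever $f,Q^\rho f\in L^2(\nu)$. Since $0\leq1-\sinc^kt\leq kt^2/6$, we also have
\begin{equation}\label{eq:rem}
D_r-X=r^2X^3b_1,\quad D_r^2-X^2=r^2X^4b_2,\quad Q_r-X^2=r^2X^4b_3,\quad Q_r^2-X^4=r^2X^6b_4,
\end{equation}
where the $b_j$ are functions of $rA$ bounded by one. In particular there is a constant $K>0$ such that for $\rho\leq\eps$ and $f\in H^3$
\begin{equation}\label{eq:H3}
\|D^\rho f-Xf\|\leq K\eps^2\|f\|_{H^3},\qquad0\leq\|X^2f\|^2-\|Q^\rho f\|^2\leq K\eps^2\|f\|_{H^3}^2 .
\end{equation}

\begin{proposition}[second order consistency]\label{prop:cons}
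Let $\gamma$ be regular. Then $\E^\eps(\phi)\leq(1+C\eps^2)\E(\phi)$ for all $\phi\in H^2$, and $|\E^\eps(\phi)-\E(\phi)|\leq C\eps^2(1+\|\phi\|_{H^3}^2)$ for all $\phi\in H^3$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:flow} we may replace $\E^\eps$ by $\F^\eps$. We have $D_r\phi=\fint_{-r/2}^{r/2}U_tX\phi\dd t$. Jensen's inequality for $\gamma+\frac L2|\cdot|^2$, the invariance of $\mu$ and \eqref{eq:rem} give
\[
\int\gamma(D^\eps\phi)\dd\nu-\int\gamma(X\phi)\dd\nu\leq\tfrac L2\big(\|X\phi\|^2-\|D^\eps\phi\|^2\big)\leq C\eps^2\|X^2\phi\|^2 .
\]
With \eqref{eq:mult} this is the first claim. The second follows from \eqref{eq:H3} and $|\nabla\gamma(z)|\leq C(1+|z|)$.
\end{proof}

\section{The rate of convergence for vanishing locality radius}\label{sec:rate}
A map with finite nonlocal energy can be very rough. For $m\geq5$, for instance, $Q^\eps$ is bounded on $L^2$. We first smooth such a map in a way that lowers its bending energy by enough to pay for the change in distortion. For the singular penalty we then add a small random perturbation.

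\paragraph{Smoothing with a gain in bending energy.}
Let $V^\eps=\{f\in L^2(M,\R^l):\|Q^\eps f\|<\infty\}$ and $V^0=H^2(M,\R^l)$.

\begin{lemma}[frequency splitting]\label{lem:split}
Let $\rho\in\{0,\eps\}$ and $\tau\geq\eps$. Let $h\in V^\rho$ have zero mean and put $a=\|D^{\rho/2}h\|$. Let $\Pi$ be the spectral projection of $-\Delta$ onto $[0,\tau^{-2}]$. Then $h_1=\Pi h$ and $h_2=h-h_1$ satisfy
\[
\|h_1\|_{H^k}\leq C_k\tau^{1-k}a\quad(k\geq1),\qquad\|h_2\|\leq C\tau a .
\]
\end{lemma}
\begin{proof}
We first find $\bar h\in H^1$ with $\|h-\bar h\|\leq C\eps a$ and $\|\nabla\bar h\|\leq Ca$. For $\rho=0$ take $\bar h=h$. For $\rho=\eps$ fix a smooth $\zeta\geq0$ that equals one near $0$ and vanishes on $[\frac12,\infty)$. Let $k(x,y)$ be $\zeta(d_M(x,y)/\eps)$ divided by its integral in $y$, and set $\bar h(x)=\int k(x,y)h(y)\dd V_g(y)$. We have $k+\eps|\nabla_xk|\leq C\eps^{-m}$, and the integrals of $k$ and $\nabla_xk$ in $y$ are $1$ and $0$. Hence
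\[
|\bar h(x)-h(x)|^2+\eps^2|\nabla\bar h(x)|^2\leq C\fint_{B_{\eps/2}(x)}|h(y)-h(x)|^2\dd V_g(y).
\]
By the substitution in Proposition~\ref{prop:flow}, the right-hand side has integral at most $C\eps^2a^2$. Now
\[
\|\nabla h_1\|\leq\|\nabla\bar h\|+\tau^{-1}\|h-\bar h\|\leq Ca,\qquad\|h_2\|\leq\tau\|\nabla\bar h\|+\|h-\bar h\|\leq C\tau a .
\]
As $h_1$ has zero mean, $\|h_1\|_{H^k}\leq C_k\|(-\Delta)^{k/2}h_1\|\leq C_k\tau^{1-k}\|\nabla h_1\|$.
\end{proof}

In the next estimate it is essential that both bending terms carry the factor one.

\begin{lemma}[smoothing inequality]\label{lem:smooth}
There is $\kappa>0$ with the following property. For $\rho\in\{0,\eps\}$ there is a linear, mean preserving map $T:V^\rho\to H^3$ such that for all $f\in V^\rho$ and $\rho'\in\{0,\eps\}$
\begin{equation}\label{eq:smooth}
\|Q^{\rho'}Tf\|^2+\frac\kappa{\eps^2}\Big(\|D^{\rho'}Tf-D^\rho f\|^2+\|Tf-f\|^2\Big)\leq\|Q^\rho f\|^2 .
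\end{equation}
\end{lemma}
\begin{proof}
We let $T$ fix constants and assume that $f$ has zero mean. With $K$ from \eqref{eq:H3}, let $u=Tf$ be the unique minimizer of
\[
\|Q^\rho(f-u)\|^2+K\eps^2\|u\|_{H^3}^2
\]
among all $u\in H^3$ with zero mean. Put $h=f-u$ and $N^2=\|Q^\rho h\|^2+K\eps^2\|u\|_{H^3}^2$. The optimality condition reads
\begin{equation}\label{eq:orth}
\langle Q^\rho h,Q^\rho\psi\rangle=K\eps^2\langle u,\psi\rangle_{H^3}\qquad\text{for all $\psi\in H^3$ with zero mean.}
\end{equation}
Taking $\psi=u$ and using \eqref{eq:H3} and \eqref{eq:mult}, we get
\begin{equation}\label{eq:gain}
\|Q^\rho f\|^2=\|Q^\rho u\|^2+2K\eps^2\|u\|_{H^3}^2+\|Q^\rho h\|^2\geq\|X^2u\|^2+N^2\geq\|Q^{\rho'}u\|^2+N^2 .
\end{equation}

We claim that $a=\|D^{\rho/2}h\|$, which is finite by \eqref{eq:mult}, satisfies $a\leq C\eps N$. Split $h=h_1+h_2$ by Lemma~\ref{lem:split}, with $\tau\geq\eps$ to be chosen. The differential operator
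\[
\mathcal L\psi(x)=\fint_{S_xM}X^4\psi(x,v)\dd v
\]
is symmetric and of fourth order. It is elliptic, since its principal symbol at a covector $\omega\neq0$ is $\fint\omega(v)^4\dd v>0$. By $\langle\mathcal L\psi,\psi\rangle=\|X^2\psi\|^2$ and \eqref{eq:coercive}, its kernel consists of the constants. So there is a smooth $\psi$ with zero mean such that
\[
\mathcal L\psi=\tfrac1m\Delta h_1,\qquad\|\psi\|_{H^{k+2}}\leq C_k\|h_1\|_{H^k}\leq C_k\tau^{1-k}a\quad(k\geq1).
\]
Since $h$ depends only on the base point, $\langle h,X^4\psi\rangle=\langle h,X^2h_1\rangle$.

Let $w$ be smooth on $M$, and let $b$ be a function of $A$ bounded by one. Moving one factor $X$ onto $h_1$ gives
\[
|\langle h,X^{k+1}bw\rangle|\leq\|Xh_1\|\,\|X^kw\|+\|h_2\|\,\|X^{k+1}w\|\leq Ca\big(\|w\|_{H^k}+\tau\|w\|_{H^{k+1}}\big).
\]
For $(w,k)=(h_1,3)$ and for $(w,k)=(\psi,5)$ the right-hand side is at most $C\tau^{-2}a^2$. We apply \eqref{eq:rem} and the symmetry of $Q_r$ for each $r=\rho s$, and integrate in $s$. This yields
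\[
|\langle Q^\rho h,h_1\rangle-\langle h,X^2h_1\rangle|+|\langle Q^\rho h,Q^\rho\psi\rangle-\langle h,X^4\psi\rangle|\leq C\eps^2\tau^{-2}a^2 .
\]
By \eqref{eq:orth} and $\|\psi\|_{H^3}\leq Ca$ we have $|\langle Q^\rho h,Q^\rho\psi\rangle|\leq C\eps Na$. Moreover $|\langle Q^\rho h,h_2\rangle|\leq C\tau Na$. Altogether
\[
a^2=-\langle Q^\rho h,h_1\rangle-\langle Q^\rho h,h_2\rangle\leq C\tau Na+C\eps^2\tau^{-2}a^2 ,
\]
with $C$ independent of $\tau$. If $\tau$ is a sufficiently large fixed multiple of $\eps$, the last term is absorbed, and the claim follows.

Lemma~\ref{lem:split} and \eqref{eq:mult} now give $\|h\|+\|D^\rho h\|\leq C\eps N$. By \eqref{eq:H3} also $\|D^{\rho'}u-D^\rho u\|\leq C\eps N$. So the bracket in \eqref{eq:smooth} is at most $C\eps^2N^2$, and \eqref{eq:gain} concludes the proof.
\end{proof}

\paragraph{Random perturbations for the singular penalty.}
A small change of $D^\rho\phi$ in $L^2$ can make the integral of $\gamma_0$ infinite. We repair this by a random linear perturbation. Averaging Riesz energies over such perturbations is a familiar device in projection theorems, see \cite{HuKa97}. Here we need the averaged energy with a factor close to one, which we obtain from superharmonicity and a heavy-tailed amplitude. Set
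\begin{equation}\label{eq:beta}
\beta=\begin{cases}2&\text{if $\gamma$ is regular,}\\1&\text{if $\gamma=\gamma_0$ and $l\geq4$,}\\\frac12&\text{if $\gamma=\gamma_0$ and $l=3$.}\end{cases}
\end{equation}
In this paragraph $\gamma=\gamma_0$, $l\geq3$, $0<\delta\leq\frac12$ and $\eta=\delta^{2\beta}$. Define the bounded continuous function
\[
p_\delta(z)=|z|_\delta^{-2}-\tfrac13\delta^4|z|_\delta^{-6},\qquad|z|_\delta=\max(|z|,\delta).
\]
From $|y|\leq|z|_\delta+|y-z|$ and convexity we get $|y|^{-2}\geq|z|_\delta^{-2}-2|z|_\delta^{-3}|y-z|$. By Young's inequality,
\begin{equation}\label{eq:envelope}
p_\delta(z)\leq|y|^{-2}+3\delta^{-4}|y-z|^2\qquad\text{for all }y,z\in\R^l .
\end{equation}
Let $Z$ be a standard Gaussian vector in $\R^l$.

\begin{lemma}[averaging the singularity]\label{lem:random}
There is a random variable $t>0$, independent of $Z$, such that $\Ex t^2\leq C\eta$ and
\[
\Ex|z+\theta tZ|^{-2}\leq(1+C\eta)\,p_\delta(z)\qquad\text{for all }z\in\R^l,\ \theta\geq1 .
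\]
\end{lemma}
\begin{proof}
For $l\geq4$ and $s>0$ we have
\begin{equation}\label{eq:newton}
\Ex|z+sZ|^{-2}\leq\min(|z|^{-2},s^{-2}).
\end{equation}
The first bound holds because $|\cdot|^{-2}$ is superharmonic. For the second, note that a convolution of radially decreasing functions is largest at the origin, where the value is $s^{-2}/(l-2)$. Let $t$ have density $4\delta^4t^{-5}$ on $(\delta,\infty)$. Then $\Ex t^2=2\delta^2$ and
\[
\Ex\min(|z|^{-2},t^{-2})=|z|_\delta^{-2}\big(1-\delta^4|z|_\delta^{-4}\big)+\tfrac23\delta^4|z|_\delta^{-6}=p_\delta(z).
\]

For $l=3$ let $Z_0$ be a scalar standard Gaussian independent of $Z$. The density of $sZ/|Z_0|$ is the Poisson kernel $P_s(y)=\pi^{-2}s(|y|^2+s^2)^{-2}$. The identities $2\pi^2\int_s^\infty P_r(y)\dd r=(|y|^2+s^2)^{-1}$ and $P_s*P_r=P_{s+r}$ show that $P_s*|\cdot|^{-2}=(|\cdot|^2+s^2)^{-1}$. For $s\geq2\delta$ we have
\[
(|z|^2+s^2)^{-1}\leq(|z|_\delta^2+\delta^2)^{-1}\leq|z|_\delta^{-2}\big(1-\tfrac12\delta^2|z|_\delta^{-2}\big)\leq p_\delta(z).
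\]
Let $t$ be $2\delta/|Z_0|$ conditioned on $|Z_0|\geq\delta$. This event has probability at least $1-\delta$, so conditioning increases expectations of nonnegative quantities at most by the factor $1+2\delta$. Finally $\Ex t^2\leq C\delta^2\int_\delta^\infty r^{-2}\dd r=C\delta$.
\end{proof}

Fix a smooth embedding $\iota:M\to\R^n$, scaled so that $|\iota(x)-\iota(y)|\geq d_M(x,y)$. Then $1\leq|D^\rho\iota|\leq C$ and $|Q^\rho\iota|\leq C$ for $0\leq\rho\leq\eps_0$. Let $G$ be an $l\times n$ matrix of independent standard Gaussians, independent of $t$. For $u\in H^2$ put $\tilde u=u+tG\iota$. At each point of $\Omega$ the vector $GD^\rho\iota$ has the law of $|D^\rho\iota|Z$, and terms linear in $G$ have zero expectation. Thus $\Ex\|\tilde u-u\|^2\leq C\eta$, and Lemma~\ref{lem:random} gives, almost everywhere on $\Omega$,
\begin{equation}\label{eq:perturb}
\Ex\big[\gamma_0(D^\rho\tilde u)+2+\lambda|Q^\rho\tilde u|^2\big]\leq(1+C\eta)\big(|D^\rho u|^2+p_\delta(D^\rho u)+\lambda|Q^\rho u|^2\big)+C\eta .
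\end{equation}
The case $u=0$, $\rho=0$ shows that $\min\E<\infty$.

\paragraph{Comparison of the two energies.}
We can now state the main result. Recall that $\E^0=\E$.

\begin{theorem}[quantitative limit for vanishing $\eps$]\label{thm:main}
Let $\gamma$ be regular, or let $\gamma=\gamma_0$ and $l\geq3$. Let $\beta$ be given by \eqref{eq:beta}, and let $\rho,\rho'\in\{0,\eps\}$ and $R\geq1$. For every $\phi\in L^2(M,\R^l)$ with $\E^\rho(\phi)<\infty$ there is $\tilde\phi\in H^3(M,\R^l)$ with
\begin{equation}\label{eq:main}
\E^{\rho'}(\tilde\phi)+R\|\tilde\phi-\phi\|^2\leq\E^\rho(\phi)+CR\,\eps^\beta\big(1+\E^\rho(\phi)\big).
\end{equation}
In particular $|\inf\E^\eps-\min\E|\leq C\eps^\beta$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:flow} it suffices to prove \eqref{eq:main} with $\F$ in place of $\E$. Let $u=T\phi$ and $e=D^{\rho'}u-D^\rho\phi$. Lemma~\ref{lem:smooth} gives
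\begin{equation}\label{eq:use}
\lambda\|Q^{\rho'}u\|^2+\lambda\kappa\eps^{-2}\|e\|^2\leq\lambda\|Q^\rho\phi\|^2,\qquad\|u-\phi\|^2\leq C\eps^2\F^\rho(\phi).
\end{equation}

Let $\gamma$ be regular and $L\eps^2\leq\lambda\kappa$. By $|\nabla\gamma|^2\leq2L\gamma$ and Young's inequality,
\[
\gamma(D^{\rho'}u)\leq\gamma(D^\rho\phi)+|\nabla\gamma(D^\rho\phi)||e|+\tfrac L2|e|^2\leq(1+C\eps^2)\gamma(D^\rho\phi)+\lambda\kappa\eps^{-2}|e|^2 .
\]
Integrating and adding \eqref{eq:use} gives $\F^{\rho'}(u)\leq(1+C\eps^2)\F^\rho(\phi)$. So we may take $\tilde\phi=u$.

Let $\gamma=\gamma_0$, and define $\delta$ by $5\delta^{-4}=\lambda\kappa\eps^{-2}$. Then $\delta^4\leq\eta\leq C\eps^\beta$. By \eqref{eq:envelope} and Young's inequality,
\[
|D^{\rho'}u|^2+p_\delta(D^{\rho'}u)\leq(1+\delta^4)\big(\gamma_0(D^\rho\phi)+2\big)+5\delta^{-4}|e|^2 .
\]
We insert this into \eqref{eq:perturb} at radius $\rho'$, integrate and use \eqref{eq:use}. The result is
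\[
\Ex\,\F^{\rho'}(\tilde u)+2\leq(1+C\eps^\beta)\big(\F^\rho(\phi)+2\big),\qquad\Ex\|\tilde u-\phi\|^2\leq C\eps^\beta\big(1+\F^\rho(\phi)\big).
\]
Thus \eqref{eq:main} holds in expectation, and hence for some realization $\tilde\phi$ of $\tilde u$.

For the last claim take $R=1$. Applying \eqref{eq:main} to a minimizer of $\E$ gives $\inf\E^\eps\leq\min\E+C\eps^\beta$. Applying it to a minimizing sequence of $\E^\eps$ then gives the other bound.
\end{proof}

\begin{corollary}[$\Gamma$-convergence and compactness]
Under the assumptions of Theorem~\ref{thm:main}, $\E^\eps$ $\Gamma$-converges to $\E$ in $L^2(M,\R^l)$ as $\eps\to0$. Every sequence $\phi_\eps$ with $\eps\to0$, zero mean and bounded $\E^\eps(\phi_\eps)$ has a subsequence converging in $L^2$. If $\E^\eps(\phi_\eps)-\inf\E^\eps\to0$, the limit minimizes $\E$.
\end{corollary}
\begin{proof}
Take $R=\eps^{-\beta/2}$. For $(\rho,\rho')=(0,\eps)$, \eqref{eq:main} provides recovery sequences. For $(\rho,\rho')=(\eps,0)$ and a sequence of bounded energy, it provides $\tilde\phi_\eps$ with $\|\tilde\phi_\eps-\phi_\eps\|\to0$ and $\E(\tilde\phi_\eps)\leq\E^\eps(\phi_\eps)+o(1)$. The claims follow from \eqref{eq:coercive} and the lower semicontinuity of $\E$.
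\end{proof}

For a restricted class of encoders, such as networks of a given architecture, the error due to $\eps$ and the approximation error simply add up. They need not be coupled.

\begin{corollary}[arbitrary classes of encoders]
Let $\gamma$ be regular, let $\phi_*$ minimize $\E$, and let $\mathcal A\subset H^2(M,\R^l)$ be nonempty. With $C$ independent of $\mathcal A$,
\[
-C\eps^2\leq\inf_{\mathcal A}\E^\eps-\min\E\leq C\Big(\eps^2+\inf_{\phi\in\mathcal A}\|\phi-\phi_*\|_{H^2}^2\Big).
\]
\end{corollary}
\begin{proof}
The lower bound is contained in Theorem~\ref{thm:main}. The derivative of $\E$ on $H^2$ is Lipschitz and vanishes at $\phi_*$, so $\E(\phi)\leq\min\E+C\|\phi-\phi_*\|_{H^2}^2$. Now apply Proposition~\ref{prop:cons}.
\end{proof}

\paragraph{Boundaries and general sampling densities.}
The $\Gamma$-convergence can be localized. Let $M'\subset M$ be a Lipschitz domain. For $\rho\geq0$ let $\Omega_\rho$ be the set of $(\xi,s)\in\Omega$ for which the geodesic segment of length $\rho s$ centered at $\xi$ lies in $M'$. Let $w_\rho$ be weights with $C^{-1}\leq w_\rho\leq C$ on $\Omega_\rho$ and $w_\rho=0$ elsewhere, and assume that $w_\eps\to w_0$ in measure. This corresponds to the setting of \cite{BRRW24}, with pairs parametrized by their midpoints. Put
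\[
\E^\rho_{M'}(\phi)=\int_{\Omega_\rho}\big(\gamma_c(D^\rho\phi)+\lambda|Q^\rho\phi|^2\big)w_\rho\dd\nu,
\]
with $\E^0_{M'}=\infty$ outside $H^2(M')$.

\begin{proposition}[$\Gamma$-convergence with boundary]
Let $c>0$, or let $c=0$ and $l\geq3$. Then $\E^\eps_{M'}$ $\Gamma$-converges to $\E^0_{M'}$ in $L^2(M',\R^l)$. For $c>0$, every sequence that converges in $H^2(M')$ is a recovery sequence.
\end{proposition}
\begin{proof}
Let $\phi_\eps\to\phi$ in $L^2(M')$ with bounded energies. As $\gamma_c(z)\geq|z|^2-C$, both $D^\eps\phi_\eps$ and $Q^\eps\phi_\eps$ are bounded in $L^2(\Omega_\eps)$. Let $\chi\in C_c^\infty(M')$. For small $\eps$ the function $Q^\eps(\chi\phi_\eps)$ vanishes outside $\Omega_\eps$. It is bounded in $L^2(\nu)$ by the product rule
\[
Q_r(\chi f)=\chi Q_rf+2D_r\chi\,D_rf+\tfrac12(Q_r\chi)(U_{r/2}f+U_{-r/2}f).
\]
By Lemma~\ref{lem:smooth}, $T(\chi\phi_\eps)$ is bounded in $H^2$ and converges to $\chi\phi$ in $L^2$, hence in $H^1$. So $\chi\phi\in H^2$, and \eqref{eq:smooth} gives $D^\eps(\chi\phi_\eps)\to X(\chi\phi)$ in $L^2(\nu)$. Testing with smooth functions shows that $Q^\eps(\chi\phi_\eps)\rightharpoonup X^2(\chi\phi)$. Over compact subsets of the interior of $\{\chi=1\}$ we apply Fatou's lemma to the distortion term, and weak lower semicontinuity of the norm to $w_\eps^{1/2}Q^\eps\phi_\eps$. Exhausting $M'$ gives $\phi\in H^2(M')$ and the lower bound.

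For the upper bound use a bounded extension operator $H^2(M')\to H^2(M)$. If $\phi_\eps\to\phi$ in $H^2$, then $D^\eps\phi_\eps\to X\phi$ and $Q^\eps\phi_\eps\to X^2\phi$ in $L^2(\nu)$, by \eqref{eq:mult} and the spectral theorem. This settles the case $c>0$. For $c=0$ and $\E^0_{M'}(\phi)<\infty$ apply \eqref{eq:perturb} to $u=\phi$ with $\delta$ fixed. As $p_\delta\leq|\cdot|^{-2}$ is bounded and continuous,
\[
\limsup_{\eps\to0}\Ex\big[\E^\eps_{M'}(\tilde u)+\eta^{-1/2}\|\tilde u-\phi\|^2\big]\leq\E^0_{M'}(\phi)+C\eta^{1/2}\big(1+\E^0_{M'}(\phi)\big).
\]
Choose realizations that do not exceed the expectation, and pass to a diagonal sequence as $\delta\to0$.
\end{proof}

\section{The sharp rate for surfaces and spheres}\label{sec:sharp}

\paragraph{Optimal maps of surfaces are immersions.}
For surfaces and $l\geq4$, which is Whitney's embedding dimension, minimizers stay away from the singularity of $\gamma_0$. As in the work of Healey and Kr\"omer \cite{HeKr09}, we combine H\"older continuity of the differential with a bound on the set where it almost degenerates. In our case a bound on the energy gives neither of these in the required strength, and we derive both from minimality.

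\begin{theorem}[regularity and second order rate for surfaces]\label{thm:surface}
Let $m=2$, $l\geq4$ and $\gamma=\gamma_0$. Then every minimizer of $\E$ is a smooth immersion, and $|\inf\E^\eps-\min\E|\leq C\eps^2$.
\end{theorem}
\begin{proof}
For $0<\delta\leq\frac12$ let $q(z)=|z|^{-2}$ if $|z|\geq\delta$ and $q(z)=2\delta^{-2}-\delta^{-4}|z|^2$ otherwise. This function is radially decreasing and has a Lipschitz gradient. It satisfies $q\leq|\cdot|^{-2}$ and $|\nabla q(z)|\leq2|z|_\delta^{-3}$, and it is superharmonic because $l\geq4$. The penalty $|z|^2+q(z)-2$ is regular. Denote its energies by $\E_\delta\leq\E$ and $\E_\delta^\eps\leq\E^\eps$.

Let $\phi$ be any minimizer of $\E_\delta$ with zero mean, and let $\sigma_1\geq\sigma_2$ be the singular values of $\mathrm D\phi$. We show that $\sigma_2>\delta$ if $\delta$ is small. In Steps 1 to 4 all constants are independent of $\delta$ and $\phi$, the point $x_0\in M$ is arbitrary, and $0<r\leq r_0$ for a small fixed $r_0$.

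\emph{Step 1: the set where $X\phi$ is small.} Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. With $d=d_M(\cdot,x_0)$ put
\[
\Psi=\chi(\log d/\log r)\,(\iota-\iota(x_0)).
\]
This map is smooth, vanishes outside $B_{\sqrt r}(x_0)$, and satisfies $|X\Psi|\geq1$ over $B_r(x_0)$. Its derivatives up to order two are bounded by $C$ for $d\leq r$, and by $C+C/(d|\log r|)$ for $r\leq d\leq\sqrt r$. As $m=2$, this gives $\|\Psi\|_{H^2}^2\leq C/|\log r|$.

For a number $t\geq\delta$ compare $\phi$ with $\phi+2tG\Psi$. In expectation the quadratic terms of $\E_\delta$ increase by at most $Ct^2/|\log r|$. By superharmonicity the expectation of the $q$-term increases at no point of $SM$. At points over $B_r(x_0)$ with $|X\phi|\leq t$ it drops from at least $t^{-2}$ to at most $(2t)^{-2}$, by \eqref{eq:newton}. Since $\phi$ is a minimizer,
\begin{equation}\label{eq:small}
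\mu\{(x,v):x\in B_r(x_0),\ |X\phi(x,v)|_\delta\leq t\}\leq\frac{Ct^4}{|\log r|}.
\end{equation}
This holds for all $t>0$, since the set is empty for $t<\delta$.

\emph{Step 2: two auxiliary estimates.} The Euler--Lagrange equation is
\begin{equation}\label{eq:EL}
2\lambda\mathcal L\phi-\Delta\phi=\Div F,\qquad F(x)=\fint_{S_xM}\nabla q(\mathrm D\phi(x)v)\otimes v\dd v ,
\end{equation}
and $|F|\leq C\fint|X\phi|_\delta^{-3}\dd v$. For $0<\alpha<1$ we have the implication
\begin{equation}\label{eq:morrey}
\int_{B_r(x_0)}|F|\dd V_g\leq Cr^\alpha\ \text{ for all $x_0$ and $r$}\quad\Longrightarrow\quad\|\phi\|_{C^{1,\alpha}}\leq C .
\end{equation}
Indeed, localize $F$ to a chart. Its convolution with $2^{2j}\varphi(2^j\cdot)$, for a Schwartz function $\varphi$ and $j\geq0$, is bounded by $C2^{j(2-\alpha)}$. So $F$ is bounded in the Zygmund space $C_*^{\alpha-2}$. The operator $2\lambda\mathcal L-\Delta$ is elliptic and invertible on functions with zero mean. Hence $F\mapsto\phi$ is a classical pseudodifferential operator of order $-3$. Such operators map $C_*^s$ to $C_*^{s+3}$ for all real $s$, and $C_*^{1+\alpha}=C^{1,\alpha}$ \cite[Chapter~13, \S8]{Ta11}.

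Next, let $p>1$ and let $a$ be a positive function on a set of measure at most $Cr^2$. If $\{a\leq t\}$ has measure at most $Ct^p$ for all $t>0$, the layer cake formula gives
\begin{equation}\label{eq:cake}
\int a^{1-p}\leq C\int_0^\infty\min(1,r^2t^{-p})\dd t\leq Cr^{2/p}.
\end{equation}

\emph{Step 3: the larger singular value.} By \eqref{eq:small} we may apply \eqref{eq:cake} to $a=|X\phi|_\delta$ over $B_r(x_0)$, with $p=4$. Then \eqref{eq:morrey} gives $\|\phi\|_{C^{1,1/2}}\leq C$. Let $t=\max(\sigma_1(x_0),\delta)$ and suppose that $r=t^2\leq r_0$. Then $|X\phi|_\delta\leq Ct$ over all of $B_r(x_0)$, and \eqref{eq:small} yields $t^4\leq Ct^4/|\log t|$. So in any case $t\geq t_1$ for a constant $t_1>0$. From now on let $\delta<t_1$, so that $t_1\leq\sigma_1\leq C$ on $M$.

\emph{Step 4: the smaller singular value.} Put $a=\max(\sigma_2,\delta)$. In a suitable angular coordinate on $S_xM$ we have $|X\phi|^2=\sigma_1^2\sin^2\theta+\sigma_2^2\cos^2\theta$. Hence $|X\phi|_\delta$ is comparable to $a+|\sin\theta|$, and therefore $|F|\leq Ca^{-2}$. Moreover, if $a(x)\leq t\leq1$, then $|X\phi|_\delta\leq Ct$ on a set of directions of measure at least $t/C$. So \eqref{eq:small} implies
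\begin{equation}\label{eq:small2}
V_g\{x\in B_r(x_0):a(x)\leq t\}\leq\frac{Ct^3}{|\log r|}
\end{equation}
for $t\leq1$, and for $t>1$ this bound is trivial. Now \eqref{eq:cake} with $p=3$ and \eqref{eq:morrey} give $\|\phi\|_{C^{1,2/3}}\leq C$. Let $t=a(x_0)$ and suppose that $r=t^{3/2}\leq r_0$. Then $a\leq Ct$ on $B_r(x_0)$, and \eqref{eq:small2} yields $t^3\leq Ct^3/|\log t|$. Hence $a\geq t_2$ on $M$ for a constant $t_2>0$.

\emph{Step 5: conclusion.} Fix $\delta<\min(t_1,t_2)$. Every minimizer $\phi$ of $\E_\delta$ satisfies $\sigma_2\geq t_2>\delta$, so $\E(\phi)=\E_\delta(\phi)$. As $\E_\delta\leq\E$, the two functionals have the same minimum and the same minimizers. Where $\sigma_2>\delta$, the field $F$ is a smooth function of $(x,\mathrm D\phi(x))$. Iterating Schauder estimates in \eqref{eq:EL} thus shows that $\phi$ is a smooth immersion.

Theorem~\ref{thm:main} for the regular penalty gives $\inf\E^\eps\geq\inf\E_\delta^\eps\geq\min\E-C\eps^2$. For small $\eps$ we have $|D^\eps\phi|\geq\delta$ everywhere. Hence $\E^\eps(\phi)=\E_\delta^\eps(\phi)\leq(1+C\eps^2)\min\E$ by Proposition~\ref{prop:cons}.
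\end{proof}

\paragraph{The order two cannot be improved.}
On a round sphere the spectrum of the geodesic flow is explicit, which allows us to bound $\E^\eps$ from below on all maps.

\begin{proposition}[optimality of the rate]
Let $M$ be the unit sphere $S^m$ and $l\geq m+1$. Let $\gamma=\gamma_c$ with $c\geq0$ and $c^2\sqrt{1+\lambda}<1+c^2$. Then $\inf\E^\eps\geq\min\E+\eps^2/C$.
\end{proposition}
\begin{proof}
A direct computation gives
\[
\omega(\lambda):=\min_z\big(\gamma_c(z)+\lambda|z|^2\big)=2(1+c^2)\sqrt{1+\lambda}-(2+\lambda)c^2-2,\qquad\omega'(\lambda)>0 .
\]
For $b>0$ the map $\phi(x)=(bx,0)$ satisfies $|X\phi|=|X^2\phi|=b$. Hence $\min\E\leq\omega(\lambda)$. It suffices to find $\kappa'>0$ such that
\begin{equation}\label{eq:wirtinger}
\int|Q^\eps\phi|^2J_\eps\dd\nu\geq(1+\kappa'\eps^2)\int|D^\eps\phi|^2J_\eps\dd\nu\qquad\text{for all }\phi\in L^2,
\end{equation}
because then $\E^\eps\geq\omega(\lambda+\lambda\kappa'\eps^2)$.

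On the sphere $J_\eps$ depends only on $s$. Write $[\,\cdot\,]$ for the mean over $r=\eps s$ with respect to $J_\eps ms^{m-1}\mathrm ds$. The geodesic flow is $2\pi$-periodic, so the spectrum of $A$ consists of integers $k$. On the eigenspace $A=k$ the squared moduli of $Q_r$ and $D_r$ are $q_k^2$ and $q_k\cos^2(kr/4)$, where $q_k=16r^{-2}\sin^2(kr/4)$. By Parseval's identity, \eqref{eq:wirtinger} reduces to
\[
[q_k^2]\geq(1+\kappa'\eps^2)\,[q_k\cos^2(kr/4)]\qquad\text{for all }k\geq1 .
\]
For $k=1$ the quotient of the two integrands is $16r^{-2}\tan^2(r/4)\geq1+r^2/24$, and the second integrand lies in $[\frac12,1]$. This gives the inequality. For $2\leq k\leq1/\eps$ we have $q_k=k^2\sinc^2(kr/4)\geq2$. For $k>1/\eps$ and small $\eps$,
\[
[q_k]\geq8\eps^{-2}\inf_{b\geq1/4}\int_0^1\sin^2(bs)\,ms^{m-1}\dd s\geq2 ,
\]
since the integral is positive, continuous in $b$, and tends to $\frac12$ as $b\to\infty$. So for all $k\geq2$ we get $[q_k^2]\geq[q_k]^2\geq2[q_k]$, which completes the proof.
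\end{proof}

Thus the exponent two in Theorem~\ref{thm:main} is optimal in every dimension $m$, and so is the exponent in Theorem~\ref{thm:surface}.

\end{document}
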